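\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\def\eop{\hfill$\Box$}
\def\proof{{\em Proof: }}
\DeclareMathOperator{\sr}{sr}
\DeclareMathOperator{\amp}{amp}

\begin{document}

\title{Composable dither computing: levelled circuits from gates of constant size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dither computing multiplies two streams of $N$ pulses with no bias and with MSE $O(\frac{1}{N^2})$. However, the result must be converted before it can serve as an operand, and known designs that do this keep $\Omega(\log N)$ bits in every multiplier. We show that a constant number of bits is enough. We construct a single stream format, together with gates for multiplication, scaled and saturating addition, comparison and similar operations. Each gate is a finite-state machine that does not depend on $N$ and is driven by a shared, data-independent control sequence. In levelled circuits of any depth and fan-out, the number of pulses on each wire, less a fixed offset, gives exactly the stochastically rounded result. For any fixed $\delta>0$ the streams can be given length $N+\exp(O(\log^\delta N))$, and only $\exp(O(\log^\delta N))$ if they need not be decoded by counting. We also show that the memory is governed by gain. If an amplifier of gain $\Gamma$ is added and the error per gate is at most $\frac{1}{12\Gamma^2}$, then the least memory per gate, over all formats of all lengths, is $\Theta(\log\Gamma)$. The results are asymptotic and the constants are large.
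\end{abstract}

\section{Introduction}

The appeal of stochastic computing \cite{gaines,alaghi} is that its arithmetic units do not grow with the precision. The price is a mean squared error (MSE) of order $\frac1N$ for $N$ pulses, and the need for independent operands. Deterministic variants \cite{jenson} can be exact, but their streams get longer at each level of logic. Wu's dither computing \cite{wu} keeps the length fixed, is unbiased, and has the optimal MSE $\Theta(\frac1{N^2})$ for one operation. As noted in Ref.~\cite[Sect.~VI]{wu}, it uses two operand formats, so a multilevel circuit needs conversion logic between its gates. The closest earlier work on such logic is in Refs.~\cite{vahapoglu,kiran}. These give multipliers that preserve the stream length and are wrong by $O(1)$ pulses, but they hold their operands in binary counters and registers. The question remains whether one can have constant-size gates, optimal accuracy and composition to any depth at the same time.

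There are reasons to expect a negative answer. The sufficiently smooth functions that a finite automaton can compute on-line are affine for signed-digit expansions \cite{muller}, and are M\"obius maps for more general digit systems \cite{konecny}. With a control sequence, Barrington's theorem \cite{barrington} does let a constant-size machine multiply. However, it must read its operands many times for each digit it writes, so composing such machines makes the stream length exponential in the depth.

We show that the answer is positive for levelled circuits with a shared control sequence (Theorem~\ref{thm:main}). The part of the stream that the gates read has length $N^{o(1)}$, so in this setting constant-size gates do not even require streams of unary length. We also prove a lower bound that holds for every format and identifies gain, and not precision, as the quantity that costs memory (Theorem~\ref{thm:lower}).

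Besides Barrington's theorem, the construction borrows several known ideas. A few low-order digits identify a number once a good prediction is available, as in coding with side information \cite{wyner} and in state estimation over a channel of limited rate \cite{tatikonda}. Summing over the choices at a few checkpoints follows Savitch \cite{savitch}. Iterative refinement was used to gain precision in small space in Ref.~\cite{ahmadinejad}.

\section{Representation of real numbers via frames}\label{sec:model}

Let $N=2^n$ with $n\ge2$, and let $\mathbb G=\{0,\frac1N,\dots,1\}$. The stochastic rounding of $z\in[0,1]$ is $\sr(z)=\frac1N(\lfloor Nz\rfloor+\theta)$, where $\theta$ is a Bernoulli trial with mean $Nz-\lfloor Nz\rfloor$. It has mean $z$ and variance at most $\frac1{4N^2}$.

A {\em levelled circuit} has input nodes on levels $\ell\ge0$ and gates on levels $\ell\ge1$. Each gate $v$ applies an operation $F_v:[0,1]^2\to[0,1]$ to two nodes $v',v''$ on the level just below it. We allow $v'=v''$, and the depth and fan-out are arbitrary. Any circuit can be levelled by passing the wires that skip levels through identity gates.

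A {\em scheme} with memory $m$, length $M$ and latency $P\ge1$ runs such a circuit as follows.
\begin{itemize}
\item A node on level $\ell$ sends $M$ bits, called its {\em frame}, on one wire at ticks $\ell P+1,\dots,\ell P+M$. At other ticks the wire carries $0$.
\item An input sends an encoding of its value.
\item A gate is a machine with $m$ bits of state. The machine and its initial state depend only on the operation. It starts when the frames of its operands start and runs for $M+P$ ticks.
\item At each tick a gate receives a control symbol and sends a bit determined by this symbol and its state. It then updates its state from the symbol, one bit from each operand, and a fair coin.
\end{itemize}
The control sequence is the same for every gate, counted from the start of that gate. It may depend on $N$, but not on the circuit or the data. It generalizes the control sequence of the scaled adder in Ref.~\cite{wu}.

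\subsection{Bitwise gates}
Stochastic computing and dither computing multiply with a bitwise gate. Such a gate cannot be composed freely in any format. If a deterministic bitwise gate gets the same stream on both inputs, it applies a map $\{0,1\}\to\{0,1\}$ at each position. Every such map equals its own third iterate, so the gate produces the same stream for $x^8$ as for $x^2$.

\subsection{Gates that accept every stream}
Counters cannot be avoided if every stream of $N$ pulses is a legal operand, with its fraction of ones as its value. Give a multiplier a first operand with $a$ ones, all in the first half. Give it a second operand whose first half is zero and whose second half is either all zeros or all ones. If the multiplier is accurate to $O(1)$ pulses, its two output counts differ by $\frac a2+O(1)$. This difference depends only on its state at the midpoint, so $m\ge\log_2N-O(1)$. A gate of constant size therefore needs a special format, and it has to reproduce that format at its output.

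\subsection{Gates of constant size}
Let $\Omega=[-\frac12,\frac32]^2$. We call a finite set $\mathcal F$ of operations {\em admissible} if the following two conditions hold.
\begin{enumerate}
\item Each $F\in\mathcal F$ has the form $F(x,y)=f_{\chi(x,y)}(x,y)$, where the selector $\chi$ chooses among finitely many {\em pieces} $f\in C^2(\Omega)$.
\item For $k$-bit arguments, Boolean circuits of fan-in two and depth $O(\log k)$ compute the selector exactly, and compute the pieces and their first partial derivatives to within $2^{-k}$.
\end{enumerate}
The {\em gain} of $\mathcal F$ is the least $\Lambda\ge2$ such that every piece satisfies $\sum_i|\partial_if|\le\Lambda$ and $\sum_{i,j}|\partial_i\partial_jf|\le\Lambda$ on $\Omega$. We always include the identity operation $F(x,y)=x$.

An operation is {\em polynomial} if its pieces are polynomials with dyadic coefficients. Admissible examples are $xy$, $\frac{x+y}2$, $1-x$, $\min(x+y,1)$, $\max(x-y,0)$, $\min(x,y)$ and the indicator of $x<y$. The quotient $\frac{x}{1+y}$ is not polynomial, but it is admissible by Ref.~\cite{beame}.

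\begin{theorem}\label{thm:main}
Let $\mathcal F$ be admissible with gain $\Lambda$, and let $w\ge1$ be an integer. For every $N=2^n$ there are an integer $S$ and a scheme with $P\le M$ and
\[
m=O(w^2+w\log\Lambda),\quad M\le N+e^{O(w^2n^{3/w}\log n)},
\]
with the following properties in every levelled circuit over $\mathcal F$ with inputs in $\mathbb G$.
\begin{enumerate}
\item The frame of each node $v$ has exactly $Nx_v+S$ ones, where $x_v\in\mathbb G$. For an input, $x_v$ is its given value.
\item For a gate, $x_v=\sr(z_v)$, rounded with that gate's own coins. Here $z_v=F_v(x_{v'},x_{v''})$ if $F_v$ is polynomial. Otherwise $z_v$ is a fixed approximation to this number with error at most $N^{-2}$.
\end{enumerate}
The gates are finite-state machines that depend on $\mathcal F$ and $w$ but not on $N$. If property 1 is weakened to require only that $x_v$ can be read from the frame, the term $N$ can be dropped from the bound on $M$. The constant in the bound on $m$ depends only on the numbers of operations and pieces. The constant in the bound on $M$ depends only on $\mathcal F$.
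\end{theorem}

For fixed $\mathcal F$, any fixed $w>3/\delta$ gives constant memory with overhead $\exp(O(n^\delta))$. The choice $w=\lceil\log_2n\rceil$ gives memory $O(\log^2n)$ with overhead $\exp(O(\log^3n))$.

The main idea is that no gate ever holds its own value. Each gate holds a few digits of it, and the other digits are recomputed on demand from the few digits held by the gates below. Only $O(n)$ consecutive levels take part at any time, and this window moves up through the circuit. Sects.~\ref{sec:routines}--\ref{sec:nonlinear} show how to recompute the digits in $\exp(O(n^\delta))$ ticks, and Sect.~\ref{sec:multi} moves the window.

\section{Computing with few registers}\label{sec:routines}

Let $b$ be the least power of two with $b\ge16\Lambda$, and put
\[
H=\lceil n/\log_2b\rceil\le n,\qquad r=\lceil n^{1/w}\rceil\ge2 .
\]
A {\em window} consists of $H+1$ consecutive levels, numbered from the bottom by their {\em height} $1,\dots,H+1$. Until Sect.~\ref{sec:multi} we fix one window and assume that every node above height $1$ is a gate. Constants in word lengths and running times may depend on $\mathcal F$. Constants in counts of scratch registers are absolute.

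The state of a gate is a set of one-bit registers. An {\em instruction} names a height and makes all nodes $v$ on that height assign one register. The new content is one of the following:
\begin{itemize}
\item a Boolean function of at most two registers of $v$;
\item a named register of $v'$, or of $v''$;
\item a coin.
\end{itemize}
For the second kind, the control tells all nodes one height lower to send the named register. A node thus serves all of its successors at once, so fan-out costs nothing. A {\em program} is a fixed sequence of instructions, with no branching. Coins are used only in Sect.~\ref{sec:multi}.

A {\em quantity} $q$ on height $i$ assigns a binary word $q(v)$ to each node on that height. Numbers are written in fixed point with a sign bit. A {\em routine} for $q$ consists of one program for each bit position, which leaves that bit of $q(v)$ in a register of $v$, for all $v$ on height $i$ at once. It may read {\em stored} registers, which it does not change. It also uses {\em scratch} registers, which it writes before reading.

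A routine may call routines for other quantities. Its {\em cost} is the largest number of instructions and calls in one of its programs, so costs at most multiply when routines are nested. Scratch registers are allocated as a stack, separately on each height. Hence the number needed on a height is the maximum, over all chains of nested calls, of the total that the routines in the chain use {\em on that height}.

\begin{lemma}\label{lem:bar}
Let $q$ be a quantity on height $i$. Suppose that each bit of $q(v)$ is computed by a fixed Boolean circuit of fan-in two and depth $d$, whose inputs are stored bits of $v$ and bits of other quantities at $v$, $v'$ and $v''$. Then $q$ has a routine of cost $O(4^d)$ that calls these quantities. It uses $O(1)$ scratch registers on height $i$ and none elsewhere.
\end{lemma}
\proof
Barrington's theorem \cite{barrington} states that such a circuit is equivalent to a sequence of at most $4^d$ steps on five states. Each step reads one predetermined input bit and applies one of two predetermined permutations of the states, and the final state gives the output. Keep the state in three registers. At each step obtain the required bit, by a call if it is not stored, copy it from the operand if necessary, and update the state with $O(1)$ instructions.
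\eop

We use two standard facts \cite{wegener}. Sums, products and comparisons of $k$-bit numbers have depth $O(\log k)$, and the sum of $J$ such numbers has depth $O(\log J+\log k)$. So one arithmetic step on numbers with $n^{O(1)}$ bits has cost $n^{O(1)}$. Applying this level by level would cost $n^{O(L)}$ for $L$ levels, which is too much when $L$ is of order $n$.

\section{Linear operations}\label{sec:linear}

For linear operations, a long number can be split into single digits that are handled one at a time.

\begin{lemma}\label{lem:lin}
Let $j\le j'\le H$. Let $u$ be a quantity on height $j$, and let $\alpha,\beta$ be quantities on heights $j+1,\dots,j'$, all with $O(n)$ bits. Let $A_{j,j'}u$ be the quantity on height $j'$ obtained from the recurrence
\[
u_v=\alpha_vu_{v'}+\beta_vu_{v''}.
\]
Then $A_{j,j'}u$ has a routine of cost $n^{O(wr)}$ that calls only $u,\alpha,\beta$. It uses $O(w)$ scratch registers on each of the heights $j,\dots,j'$ and none elsewhere.
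\end{lemma}
\proof
After scaling by powers of two, we may assume that $u,\alpha,\beta$ are integers. There is a $B=O(n^2)$ such that the recurrence, run over any range of heights on inputs of this size, produces only numbers with at most $B$ bits.

We show by induction on $s$ that if $j'-j\le r^s$, then cost $n^{O((s+1)r)}$ and $O(s+1)$ registers per height are enough. The case $s=w$ gives the lemma, since $H\le r^w$. If $j'-j\le1$, use Lemma~\ref{lem:bar}.

Otherwise cut the range into $\rho\le r$ nonempty consecutive segments of at most $r^{s-1}$ steps each. Let $A_1,\dots,A_\rho$ be their linear operators. For an integer $z$ let $D_ez\in\{-1,0,1\}$ be the sign of $z$ times the binary digit of $|z|$ of weight $2^e$. Thus $z=\sum_{e<B}2^eD_ez$. Let $D_e$ act on quantities node by node. Expanding the input of each $A_i$ in turn and using linearity gives
\begin{equation}\label{eq:split}
A_\rho\cdots A_1u=\sum_{0\le e_1,\dots,e_\rho<B}2^{e_1+\dots+e_\rho}A_\rho D_{e_\rho}\cdots A_1D_{e_1}u .
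\end{equation}

A single term can be computed segment by segment, without nesting. First compute $D_{e_1}u$ and keep it in two registers on height $j$. Apply the inductive routine for $A_1$ to these registers to find the two bits of $D_{e_2}A_1D_{e_1}u$, and keep them at the top of the first segment. Continue in this way, and in the last segment compute the requested bit. This takes two calls of $u$ and at most $2r$ runs of inductive routines.

The sum (\ref{eq:split}) has at most $B^r$ terms of $O(rB)$ bits, so it has depth $O(r\log n)$. By Lemma~\ref{lem:bar}, one step of the induction multiplies the cost by $n^{O(r)}$ and adds $O(1)$ registers on each height. The constants do not depend on $s$.
\eop

\section{Nonlinear operations}\label{sec:nonlinear}

Suppose that each node $v$ on heights $1,\dots,H$ has a value $x_v\in\mathbb G$. Suppose also that each node above height $1$ stores the index of a piece $f_v$ with
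\begin{equation}\label{eq:local}
|x_v-f_v(x_{v'},x_{v''})|\le\tfrac2N\le b^{1-H}.
\end{equation}
The second inequality holds because $n>(H-1)\log_2b$. For $1\le k\le H$ define
\[
X_k(v)=\lfloor b^kx_v\rfloor,\qquad h_k(v)=X_k(v)\bmod b^3 .
\]
Thus $X_k$ holds the digits of $x_v$ in radix $b$ up to position $k$, and $x_v=b^{-H}X_H(v)$. The {\em tag} $h_k$ holds only the last three digits of $X_k$.

\subsection{Extending a coarse approximation}
The next lemma gains one digit per level from one tag per node. It uses $p$-digit approximations to linearize the circuit over $\frac p2$ levels.

\begin{lemma}\label{lem:epoch}
Let $p\ge2$ be even. Suppose that $1\le L\le\frac p2$, $k\ge p$, $k+L\le\min(2rp,H)$ and $1\le j\le H-L$. Suppose that for $1\le i\le L$ each node on height $j+i$ stores $h_{k+i}$. Then $X_{k+L}$ on height $j+L$ has a routine of cost $n^{O(wr^2)}$. It calls only $X_k$ on height $j$ and $X_p$ on heights $j,\dots,j+L$. It uses $O(w+\log b)$ scratch registers on each of these heights and none elsewhere.
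\end{lemma}
\proof
For a node on height $j+i$ write $\kappa=k+i$.

{\em Step 1: a sequence that tracks $x$.} On height $j$ put $y_v=b^{-k}X_k(v)$. On each later height, Step 2 will produce an integer $G_v$ with
\begin{equation}\label{eq:guess}
|G_v-b^\kappa f_v(y_{v'},y_{v''})|\le1 .
\end{equation}
We then define
\begin{equation}\label{eq:y}
c_v=X_\kappa(v)-G_v,\qquad y_v=f_v(y_{v'},y_{v''})+b^{-\kappa}c_v .
\end{equation}
It follows that $|b^\kappa y_v-X_\kappa(v)|\le1$, and so
\begin{equation}\label{eq:track}
|y_v-x_v|\le2b^{-\kappa}.
\end{equation}
This also holds on height $j$. By (\ref{eq:local}), (\ref{eq:guess}), and (\ref{eq:track}) applied to the operands,
\[
|c_v|\le2+b^\kappa\left(b^{1-H}+2\Lambda b^{1-\kappa}\right)\le2+b+2\Lambda b\le b^2 .
\]
Hence $c_v$ is the unique integer in $[-b^2,b^2]$ that is congruent to $h_\kappa(v)-G_v$ modulo $b^3$.

The routine visits the heights $j+1,\dots,j+L$ in order. On each it computes $c_v$ from the tag and $G_v$, and keeps $c_v$ in $O(\log b)$ registers. At the end it outputs the requested bit of $G_v+c_v$. It remains to give a routine for $G$ on height $j+i$ when $c$ is already kept on the lower heights.

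{\em Step 2: approximating $y$.} Put $\tau=b^{-(k+L+1)}$. It is enough to approximate $y$ on heights $j,\dots,j+i-1$ to within $\tau$. Substituting these approximations changes $b^\kappa f_v$ by at most $\Lambda/b\le\frac1{16}$. Evaluating the result to within $\frac14$ and rounding to the nearest integer then gives (\ref{eq:guess}).

Let $\bar x_v=b^{-p}X_p(v)$. By (\ref{eq:track}), $|\bar x_v-y_v|\le3b^{-p}$. Let $\alpha_v,\beta_v$ be the partial derivatives of $f_v$ at $(\bar x_{v'},\bar x_{v''})$, computed to within $b^{-p}$, and set
\[
g_v(\xi,\zeta)=f_v(\xi,\zeta)-\alpha_v\xi-\beta_v\zeta .
\]
Then $|\alpha_v|+|\beta_v|\le\frac b2$. The square with centre $(\bar x_{v'},\bar x_{v''})$ and half-side $6b^{-p}$ lies in $\Omega$, and on it
\begin{equation}\label{eq:lip}
|\partial_1g_v|+|\partial_2g_v|\le(6\Lambda+2)b^{-p}\le\tfrac12b^{1-p}.
\end{equation}

Define iterates $y^t$, starting from $y^0=\bar x$. On height $j$ put $y^{t+1}_v=\sigma^t_v=y_v$. On later heights let $\sigma_v^t$ be the number $g_v(y^t_{v'},y^t_{v''})+b^{-\kappa}c_v$, computed with $O(n)$ bits to within $b^{-L}\tau$, and put
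\begin{equation}\label{eq:iter}
y^{t+1}_v=\alpha_vy^{t+1}_{v'}+\beta_vy^{t+1}_{v''}+\sigma^t_v .
\end{equation}
These iterates have $O(n^2)$ bits. Every approximation is made by a fixed circuit, so it has the same value each time it is recomputed.

By (\ref{eq:y}), $y$ satisfies (\ref{eq:iter}) with $g_v(y_{v'},y_{v''})+b^{-\kappa}c_v$ in place of $\sigma_v^t$. Let $E_t=\max_v|y_v^t-y_v|$. If $E_t\le3b^{-p}$, then (\ref{eq:lip}) applies, and subtracting the two recurrences gives
\begin{align*}
E_{t+1}&\le\Big(\sum_{a=0}^{L-1}(b/2)^a\Big)\left(\tfrac12b^{1-p}E_t+b^{-L}\tau\right)\\
&\le\tfrac12b^{L-p}E_t+\tau/b\;\le\;\max(b^{-p/2}E_t,\tau).
\end{align*}
Here we used that the sum is at most $b^{L-1}$. Since $E_0\le3b^{-p}$, the condition $E_t\le3b^{-p}$ holds for all $t$. Since $k+L\le2rp$, we get $E_{4r}\le\max(3b^{-p-2rp},\tau)=\tau$.

{\em Step 3: cost and registers.} By linearity, $y^{t+1}$ on height $a$ equals
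\[
\sum_{a'=j}^{a}A_{a',a}\left(\sigma^t\text{ on height }a'\right).
\]
Compute the sum by Lemma~\ref{lem:bar}, each term by Lemma~\ref{lem:lin}, and $\sigma^t,\alpha,\beta$ by Lemma~\ref{lem:bar}. The routines for $\alpha$, $\beta$ and $y^0$ call only $X_p$. The routine for $\sigma^t$ on height $a'$ calls $X_k$ if $a'=j$. Otherwise it calls $\alpha$, $\beta$, and $y^t$ on height $a'-1$.

Each of the $4r$ iterations multiplies the cost by $n^{O(wr)}$, and Step 1 contributes a further factor $n^{O(1)}$. The total is $n^{O(wr^2)}$.

Now consider a chain of nested calls. One iteration occupies $O(w)$ registers on each height of an interval $[a',a]$, and it calls the preceding iteration on height $a'-1$. So different iterations in the chain occupy {\em disjoint} intervals of heights. Each height therefore needs $O(w)$ registers, in addition to those that hold $c_v$.
\eop

\subsection{Recovering all digits}
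The coarse approximations are themselves supplied by Lemma~\ref{lem:epoch} at a smaller scale. Put $p_s=2r^s$ for $0\le s\le w$. For $1\le i\le H$, let $K_i$ consist of $\min(i,2)$ and of all $k$ with $1\le k\le i$ such that
\[
k<2p_s\ \text{ and }\ k\equiv i\pmod{p_s}\quad\text{for some }1\le s\le w .
\]
Then $|K_i|\le2w+1$. We say that the window is {\em loaded} if the stored pieces satisfy (\ref{eq:local}) and every node on height $i\le H$ stores $h_k$ for all $k\in K_i$. The tags take $O(w\log b)$ bits per node.

\begin{lemma}\label{lem:all}
In a loaded window, for each $i\le H$ the quantity $X_i$ on height $i$ has a routine, with all calls expanded, of cost at most $T=n^{O(w^2r^3)}$. It uses $O(w^2+w\log b)$ scratch registers per node.
\end{lemma}
\proof
We construct routines for $X_{\min(i,p_s)}$ on every height $i$ by induction on $s$. This is enough because $p_w\ge H$. For $s=0$ the quantity is stored, since $X_k\le b^2$ and hence $X_k=h_k$ when $k\le2$.

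Let $s\ge1$, $p=p_{s-1}$ and $q=p_s=rp$. If $i\le p$ there is nothing new to compute, so let $i>p$. If $i<2q$, put $i_0=0$. Otherwise let $i_0$ be the multiple of $q$ with $q\le i-i_0<2q$. By the definition of $K_a$, each node on a height $a$ with $i_0+p<a\le i$ stores $h_{a-i_0}$.

By induction, $X_p$ has a routine on every height $a\ge p$. Start with $X_p$ on height $i_0+p$ and apply Lemma~\ref{lem:epoch} repeatedly, with $L=\frac p2$ except perhaps the last time. Its hypotheses hold because $i-i_0\le\min(2rp,H)$. After at most $4r$ applications we have $X_{i-i_0}$ on height $i$. Since $i-i_0\ge\min(i,q)$, this contains the required digits.

This step multiplies the cost by $n^{O(wr^3)}$. Consecutive applications of the lemma share only their boundary height, so each height is used by at most two of them. A chain of calls that has passed to scale $s-1$ contains no later call to scale $s$. So this step adds $O(w+\log b)$ registers per height. There are $w$ steps.
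\eop

\section{Multilevel circuits}\label{sec:multi}

We now prove Theorem~\ref{thm:main}. Time is divided into {\em phases} $\phi=0,1,\dots$ of $P$ ticks, and $M=HP$. In phase $\phi$, level $\ell$ has height $H+\ell-\phi$. A gate therefore listens for one phase on height $H+1$, and then sends its frame while it passes through the heights $H,\dots,1$.

For the analysis, replace each input $x$ by a chain of identity nodes that reaches down to level $1-H$. Before phase $0$, give the nodes of this chain on levels $1-H,\dots,0$ the value $x$ and the corresponding tags. The first window is then loaded. The same program is run in every phase. It sends the pulses that are to be counted, and then it loads the next window.

\subsection{Sending the value}
Each phase has $R=\lceil N/H\rceil$ ticks called {\em value slots}. Number those of one frame by $t=1,\dots,HR$. We use the familiar weighted binary pattern \cite{gupta}. If $x_v=1$, node $v$ sends $1$ in slots $1,\dots,N$. Otherwise, for $0\le e<n$, it sends the binary digit of $x_v$ of weight $2^e/N$ in the slots $2^e<t\le2^{e+1}$. It sends $0$ in all other value slots. These slots contain exactly $Nx_v$ ones.

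We check that each bit is available when it is needed. On height $H$ all digits are available. On height $i<H$ the slots being sent have $t>(H-i)N/H$, so the required digit has weight
\[
\frac{2^e}N>\frac{H-i}{2H}\ge\frac1{2(i+1)}\ge b^{-i}.
\]
It is therefore a bit of $X_i(v)$, and so is the indicator of $x_v=1$.

On each height, the value slots of a phase form at most $n+2$ predetermined runs on which the bit is constant. Before each run, all heights pause while the bit for that run is computed by Lemma~\ref{lem:all} and placed in an output register. There are at most $H(n+2)$ pauses per phase.

\subsection{Rounding the new level}
Let $v$ be on height $H+1$. Its operands are on height $H$, so their exact values have routines. Using Lemma~\ref{lem:bar}, compute the selector and store the index of the chosen piece $f_v$. The same lemma gives a routine for a number $z_v\in[0,1]$ with $O(n)$ bits that is within $N^{-2}$ of $F_v(x_{v'},x_{v''})$. For a polynomial operation we take the exact value.

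Write the fractional part of $Nz_v$ in binary as $0.d_1\cdots d_J$. Set $\theta=0$. For $t=J,\dots,1$, compute $d_t$, toss a coin, and replace $\theta$ by $d_t$ if the coin shows $1$. Then $\theta=1$ with probability $\sum_t2^{-t}d_t$. Store $\theta$ and define
\[
x_v=\tfrac1N(\lfloor Nz_v\rfloor+\theta)=\sr(z_v).
\]
This value satisfies (\ref{eq:local}), and $X_H$ now has a routine on height $H+1$ as well.

\subsection{Moving the window}
For $i=2,\dots,H+1$, each node on height $i$ computes the tags $h_k$ for $k\in K_{i-1}$ and puts them in spare registers. This is possible because $k\le i-1$, so their bits are bits of $X_{\min(i,H)}$. When all heights have done so, each of these nodes copies its spare registers over its tags. The next window is now loaded. No routine reaches below height $1$, so the level that leaves the window is not needed again. By induction, every window is loaded.

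What a node sends during a phase depends only on the tags and indices that it and its ancestors in the window hold at the start of that phase. So the frame at the top of an identity chain depends only on $x$, and we take this frame as the encoding of the input $x$. An encoder can be built from $H$ preloaded gates.

\subsection{Length and memory}
A phase has $I=wn^{O(1)}T$ instructions. Let each instruction take two ticks, called {\em service slots}. A node that is asked for a bit sends the bit and then its complement. Every other node on heights $1,\dots,H$ sends $0$ and then $1$. The service slots of every frame then contain exactly $S=HI$ ones, which gives property 1. Since $r\le2n^{1/w}$,
\[
M=H(R+2I)\le N+H+2S=N+e^{O(w^2n^{3/w}\log n)}.
\]

A gate holds its operation, one index, two sets of tags, the scratch registers of Lemma~\ref{lem:all} and $O(1)$ further bits. Thus $m=O(w^2+w\log\Lambda)$ for all $N$. A control symbol only names an action on these $m$ registers, so one finite-state machine serves all $N$.

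Finally, if counting is not required, omit the value slots. Instead let the nodes on height $H$ compute and send each bit of $X_H$ once. This removes the term $N$ and completes the proof of Theorem~\ref{thm:main}.
\eop

For fixed $w\ge4$ the control sequence can be produced by a counter and a table with $N^{o(1)}$ entries. If it is repeated periodically, levels that are congruent modulo $H+1$ can share it. One controller, whose size does not depend on the circuit, then drives all gates.

\section{Bias, MSE and noisy wires}

For polynomial operations, Theorem~\ref{thm:main} says that the values on the wires have exactly the joint distribution of fixed-point arithmetic with stochastic rounding. Error bounds for that arithmetic therefore carry over unchanged. The following example uses the usual martingale argument for stochastic rounding \cite{connolly}.

\begin{corollary}
Consider a levelled circuit with $V$ nodes and fan-out one, built from $xy$, $\frac{x+y}2$, $1-x$ and the identity. Let its real inputs in $[0,1]$ be stochastically rounded to $\mathbb G$ independently. Then the output of the scheme is unbiased and its MSE is at most $\frac V{4N^2}$.
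\end{corollary}
\proof
Order the nodes by level. Let $Z_t$ be the output when the first $t$ nodes are rounded and the others are evaluated exactly. Given the earlier roundings, the output is an affine function of the value of node $t$. This function maps $[0,1]$ into $[0,1]$, so its slope is at most $1$ in absolute value. Hence $Z_t$ is a martingale whose increments have variance at most $\frac1{4N^2}$. It starts at the exact result and ends at the computed one.
\eop

The scheme can also be protected against random errors on the wires, at the cost of two more registers. We use a test for runs, as in Cover's work on testing with finite memory \cite{cover}.

\begin{corollary}
Fix an admissible $\mathcal F$. Suppose that each bit a gate reads from a wire is inverted independently with probability at most $\frac1{16}$, while the registers and the control are reliable. There is a scheme with $m=O(1)$ and $M=N+N^{1/4+o(1)}$ that has properties 1 and 2 of Theorem~\ref{thm:main} in the absence of noise. For large $N$, in a levelled circuit with $V$ nodes, every frame is sent exactly as it would be without noise with probability at least $1-VN^{-7}$.
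\end{corollary}
\proof
Take $w=4$, so that each gate uses $N^{o(1)}$ bits from its operands. Send each of these bits in $J=\lceil N^{1/4}\rceil$ groups of $2n$ copies. The receiver takes the AND within each group and the OR over the groups. A $0$ is misread with probability at most $J16^{-2n}=JN^{-8}$. Since $(\frac{15}{16})^{2n}\ge N^{-0.19}$, a $1$ is misread with probability at most $\exp(-N^{0.06})$. A union bound finishes the proof.
\eop

Table~\ref{tbl:one} compares the multipliers discussed so far.

\begin{table}
\begin{center}
\footnotesize
\setlength{\tabcolsep}{3pt}
\begin{tabular}{|c||c|c|c|c|}
\hline
& Memory & Length & MSE & Operands\\
\hline\hline
Stochastic \cite{gaines} & $0$ & $N$ & $\Theta(\frac1N)$ & independent\\
\hline
Dither \cite{wu} & $0$ & $N$ & $\Theta(\frac1{N^2})$ & two formats\\
\hline
Refs.~\cite{vahapoglu,kiran} & $\Theta(\log N)$ & $N$ & $\Theta(\frac1{N^2})$ & re-encoded\\
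\hline
Theorem \ref{thm:main} & $O(1)$ & $N+N^{o(1)}$ & $\Theta(\frac1{N^2})$ & one format\\
\hline
Same, no counting & $O(1)$ & $N^{o(1)}$ & $\Theta(\frac1{N^2})$ & one format\\
\hline
\end{tabular}
\end{center}
\caption{Memory of the gate, stream length and MSE for one multiplication of uniformly distributed operands. Input encoders and shared control are not counted.}\label{tbl:one}
\end{table}

\section{Memory versus gain}

The dependence on $\log\Lambda$ in Theorem~\ref{thm:main} cannot be removed. For an integer $\Gamma\ge2$ let $\mathcal F_\Gamma$ consist of the identity, $xy$, $\frac{x+y}2$ and the amplifier
\[
\amp(x,y)=\min\left(1,\max(0,\Gamma(x-y))\right).
\]
This set is admissible with gain $2\Gamma$.

Call a scheme {\em $\epsilon$-accurate} if each frame can be assigned a value in $[0,1]$ so that two conditions hold. First, every $x\in[0,1]$ is within $\epsilon$ of the value of some input frame. Second, in every levelled circuit and for every outcome of the coins, the value of each gate is within $\epsilon$ of its operation applied to the values of its operands. We place no restriction on this decoding, on $M$ and $P$, or on the control alphabet.

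\begin{theorem}\label{thm:lower}
Let $0<\epsilon\le\frac1{12\Gamma^2}$. Every $\epsilon$-accurate scheme for $\mathcal F_\Gamma$ has $m\ge\frac1{44}\log_2\Gamma-1$, and there is one with $m=O(\log\Gamma)$, where the constant is absolute.
\end{theorem}
\proof
The upper bound is Theorem~\ref{thm:main} with $w=1$ and $N\ge1/\epsilon$. For the lower bound we may assume $\Gamma\ge2^{12}$. Fix all coins to $0$. We use only trees whose inputs are all on level $0$.

{\em Constants.} For each level and each $\lambda\in[0,1]$, some tree with its root on that level has value within $3\epsilon$ of $\lambda$, and within $\epsilon$ if $\lambda\in\{0,1\}$. This holds on level $0$. To go up one level, obtain $0$ and $1$ by applying $\amp$ to the approximations of $0$ and $1$ in the two orders. For any other $\lambda$, average the approximations of $2\lambda$ and $0$ if $\lambda\le\frac12$, and those of $2\lambda-1$ and $1$ otherwise. The error is at most $\frac12(3\epsilon+\epsilon)+\epsilon=3\epsilon$.

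{\em Snapshots.} The {\em snapshot} of a tree is the list of the states of all its gates after tick $M$, when the inputs have finished. Put $\eta=\Gamma^{-2}$ and $Q=\lfloor(\Gamma/16)^{1/8}\rfloor\ge2$. Call a tree {\em ambiguous} if it has $Q^2$ input assignments that give the same snapshot and whose root values are pairwise at least $\eta$ apart.

A single input is ambiguous, since its snapshot is empty and $Q^{-2}-2\epsilon\ge\eta$. On the other hand, if the root is on a level $\ell$ with $\ell P\ge M$, then the snapshot determines its whole frame, so the tree is not ambiguous. Suppose that $2^{11m}\le Q^2$. We obtain a contradiction by building a taller ambiguous tree from any given one.

{\em Separating the values.} Sort the $Q^2$ root values and cut them into $Q$ consecutive groups of size $Q$. If every group has diameter greater than $\frac1\Gamma$, keep the least value of each group. Otherwise keep a group of diameter at most $\frac1\Gamma$, and put an amplifier above the root. Its second operand is a copy of the tree with the fixed assignment that gives the least value of this group. The outputs are then pairwise at least $\Gamma\eta-2\epsilon$ apart. In both cases we have $Q$ assignments whose values form a set $\mathcal A$ with gaps of at least $\frac1{2\Gamma}$, and whose snapshots differ in at most one gate.

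{\em Increasing their number.} Choose $\lambda_1,\dots,\lambda_4$ independently and uniformly in $[0,1]$. For distinct $a,a'\in\mathcal A^4$,
\[
\Pr\Big(\Big|\tfrac14\sum_i\lambda_i(a_i-a_i')\Big|<2\eta\Big)\le4\eta\cdot8\Gamma=\frac{32}\Gamma .
\]
There are fewer than $Q^8/2\le\Gamma/32$ such pairs. So we can fix the $\lambda_i$ such that the $Q^4$ numbers $\frac14\sum_i\lambda_ia_i$ are pairwise at least $2\eta$ apart.

Compute these numbers from four copies of the tree and four trees for the constants, using four multipliers and three averaging gates. The error is at most $6\epsilon$, so the $Q^4$ root values are pairwise at least $2\eta-12\epsilon\ge\eta$ apart. The state of a gate depends only on the inputs below it, so the snapshots differ in at most $4+4+3=11$ gates. At least $Q^42^{-11m}\ge Q^2$ of them coincide, and the new tree is ambiguous.

This contradiction shows that $2^{11m}>Q^2$. Since $Q\ge\frac12(\Gamma/16)^{1/8}$, the stated bound follows.
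\eop

\section{Conclusions}

In levelled circuits with a shared control sequence, gates of constant size can carry out stochastically rounded arithmetic at any precision, to any depth and with any fan-out, in one format and with $N^{o(1)}$ extra pulses. The format conversion that dither computing needs between levels therefore does not force the gates to grow with $N$. What does force them to grow is gain, and the logarithmic dependence on it is optimal.

The construction is not a practical design. The constant in the exponent is large, the inputs need a special encoding, and the gates compute from the service slots, so the scheme does not tolerate errors aimed at those slots. We do not know whether constant memory is possible with an overhead that is polynomial in $\log N$, or whether wires can skip levels without identity gates.

\end{document}
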